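\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}

\title{The average number of maximal lattice free bodies in the Frobenius problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Frobenius problem with $n$ numbers comes with a test set and a finite list of maximal lattice free simplices. For $n\geq4$ both can be arbitrarily large. We prove that for every fixed $n$ their average size, over coprime numbers between $N$ and $2N$, converges to a finite limit as $N\to\infty$. All Betti numbers of the corresponding numerical semigroup are likewise bounded on average.

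As an application we show that in any fixed dimension the maximal lattice free bodies, and with them the Frobenius number, can be computed with $(\log N)^{1+o(1)}$ bit operations on average.
\end{abstract}

\section{Introduction}

Let $a=(a_0,\dots,a_d)$ be a vector of $n=d+1$ coprime positive integers. Its \emph{Frobenius number} $g(a)$ is the largest integer outside the semigroup $S$ generated by $a_0,\dots,a_d$. For $a=(6,7,9,10)$ the positive integers outside $S$ are
$$\{1,2,3,4,5,8,11\},$$
so $g(a)=11$. Three of them, namely $3$, $8$ and $11$, land in $S$ when any generator is added. The number of integers outside $S$ with this property is the \emph{type} of $S$.

Scarf and Shallcross \cite{SS} described the Frobenius number geometrically. Put
$$L=\{x\in\ZZ^n\mid ax=0\},\qquad K_b=\{x\in\RR^n\mid ax=0,\ x\leq b\}.$$
The simplex $K_b$ is a \emph{maximal lattice free body} if it has no point of $L$ in its interior, but has one in the relative interior of each facet. This happens exactly when $b$ is integral and $ab-\sum a_j$ is one of the integers counted by the type. So the type equals the number $M(a)$ of maximal lattice free bodies up to translation by $L$, and the largest body gives $g(a)$.

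Jensen, Lauritzen and Roune \cite{JLR} enumerate these bodies from a test set $T(a)$, which is a reverse lexicographic Gr\"obner basis. Einstein, Lichtblau, Strzebonski and Wagon \cite{ELSW} and Roune \cite{Roune} work with essentially the same data. These methods solve instances with thousands of digits, although their worst case is bad. Already for $n=4$ the type is unbounded, by an example of Backelin (see \cite{FGH}), and so is the number of relations of $S$ \cite{Bres}. In \cite{ELSW} the average running time in fixed dimension is observed to be softly quadratic, and this is proved for most of the steps, but not for all.

In this paper we show that the objects computed by these methods have bounded average size in every dimension. Let $\cA_N$ be the set of coprime vectors in $[N,2N]^n$, and let $\beta(a)$ be the sum of the Betti numbers of the semigroup ring of $S$. Our main result, Theorem \ref{main}, says that for every $n$ there are $q>1$ and $C$ with
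$$
\frac1{|\cA_N|}\sum_{a\in\cA_N}\bigl(M(a)+|T(a)|+\beta(a)\bigr)^q\leq C\qquad\text{for all }N.
$$
It follows that the averages of $M(a)$ and $|T(a)|$ converge (Theorem \ref{limit}). For $n=4$ the bound fails with $q=2$ (Example \ref{heavy}). In Theorem \ref{alg} we deduce an algorithm which lists all maximal lattice free bodies in average time $(\log N)^{1+o(1)}$. By comparison, the algorithms of Kannan \cite{Kannan} and of Barvinok and Woods \cite{BW} compute $g(a)$ in polynomial time on every input, with an exponent that grows rapidly with $n$.

The closest earlier work concerns the size of $g(a)$ for random $a$. Marklof \cite{Marklof} proved that the rescaled lattice $L$ becomes equidistributed in the space of lattices. Bounds on the mean and the tail of $g(a)$ are in \cite{AHH,Str2}. Equidistribution shows that $M(a)$ is bounded for most $a$. It gives no bound on the mean, because $M$ is an unbounded function on the space of lattices.

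The proof has two parts, which meet in a scale $\delta$. Roughly speaking, $\delta$ is the precision with which the facets of a body must be known in order to identify the lattice points on them. In \S\ref{count} we show that there are at most about $N\delta^{-d}$ bodies of a given size $t$. In \S\ref{random} we show that a precision finer than $\delta$ is needed with probability at most about $(\delta/t)^{d-1}$. Our use of dyadic boxes around a lattice point goes back to Hayes and Larman \cite{HL}. Slicing along flat directions is Lenstra's idea \cite{Lenstra}, and it was applied to random lattices by Str\"ombergsson \cite{Str1}.

\section{Preliminaries}

Throughout, $d\geq2$ is fixed, $a\in\cA_N$ and $\one=(1,\dots,1)$. We write $X\lesssim Y$ if $X\leq CY$ for a constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Constants depend only on $d$ unless we say otherwise.

\subsection{Lattice points in convex bodies}

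Let $\Gamma$ be a lattice of covolume $v$ in a Euclidean space $E$ of dimension $e\leq d$. Let $B\subset E$ be a convex body symmetric about $0$, with successive minima $\lambda_1\leq\dots\leq\lambda_e$. We use the following standard facts (see \cite{GL}). First,
\begin{equation}\label{minima}
|\Gamma\cap B|\asymp\prod_i\max(1,\lambda_i^{-1}),\qquad \vol(B)/v\asymp\prod_i\lambda_i^{-1}.
\end{equation}
In particular $|\Gamma\cap2B|\lesssim|\Gamma\cap B|$. If some translate of $B$ misses $\Gamma$, then $\lambda_e\gtrsim1$. The polar body satisfies $\vol(B)\vol(B^\circ)\lesssim1$. Finally, by \emph{transference}, the first minimum of $B^\circ$ with respect to the dual lattice $\Gamma^*$ is $\asymp1/\lambda_e$.

\subsection{Random lattices}

A \emph{random lattice} of covolume $v$ in $E$ is one chosen from the $\mathrm{SL}(E)$-invariant probability measure. By Siegel's mean value theorem \cite{Siegel},
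\begin{equation}\label{siegel}
\PP(\Gamma\cap B\neq\{0\})\leq\vol(B)/v.
\end{equation}
This is also true for $e=1$. For $e\geq2$ and $f\geq0$ we need the theorem in its unfolded form
\begin{equation}\label{unfold}
\EE\sum_{c\in\Gamma^*\text{ primitive}}f(c,\Gamma\cap\ker c)=\frac v{\zeta(e)}\int_{E^*}\EE f(c,\Gamma_c)\,dc,
\end{equation}
where $\Gamma_c$ is a random lattice of covolume $v|c|$ in $\ker c$. We also use that for fixed $B$ and $v$ the variable $|\Gamma\cap B|$ has finite moments of every order less than $e$ \cite[Lemmas 3.1 and 3.10]{EMM}.

\section{Primitive sets and test sets}

It is convenient to break ties as Scarf does \cite{Scarf}. Let $\prec$ be the lexicographic order on $L$. Write $x\prec_jx'$ if $x_j<x'_j$, or if $x_j=x'_j$ and $x\prec x'$. Thus $\prec_0$ equals $\prec$. For a finite nonempty $\sigma\subset L$, let $m_j(\sigma)$ be its $\prec_j$-largest element and $b(\sigma)$ its coordinate-wise maximum.

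\begin{Definition}
A point $x\in L$ lies \emph{under} $\sigma$ if $x\prec_jm_j(\sigma)$ for all $j$. We call $\sigma$ a \emph{face} if no point lies under it. A face with $n$ elements is a \emph{primitive set}. The number of primitive sets up to translation by $L$ is denoted $Z(a)$.
\end{Definition}

Nonempty subsets of a face $\sigma$ are faces, and $K_{b(\sigma)}$ has no interior lattice points. Each element of $\sigma$ equals some $m_j(\sigma)$, since otherwise it lies under $\sigma$. We therefore write a primitive set as $(x^0,\dots,x^d)$ with $x^j=m_j(\sigma)$.

For a face $\sigma$, let $\pi_j(\sigma)$ be the $\prec_j$-least $x\in L$ with $x\prec_im_i(\sigma)$ for all $i\neq j$. It exists because the set of such $x$ is nonempty, and only finitely many of them have $x_j$ below a given bound.

\begin{Lemma}\label{push}
Let $\sigma$ be a face.
\begin{enumerate}[(a)]
\item If $m_j(\sigma)=m_i(\sigma)$ for some $i\neq j$, then $\sigma\cup\{\pi_j(\sigma)\}$ is a larger face. Hence every face lies in a primitive set.
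\item If $x=m_j(\sigma)$ differs from $m_i(\sigma)$ for all $i\ne j$, then $x=\pi_j(\sigma\setminus\{x\})$.
\item For each $b$ there are $\lesssim1$ faces with $b(\sigma)=b$.
\end{enumerate}
\end{Lemma}
\begin{proof}
In (a), the point $\pi_j(\sigma)$ is not $m_j(\sigma)$ and does not lie under $\sigma$, so $m_j(\sigma)\prec_j\pi_j(\sigma)$. Adding it changes only $m_j$, and by its minimality nothing lies under the new set. Part (b) restates that nothing lies under $\sigma$.

For (c), let $x\in\sigma$. If $x'\in L\cap K_b$ lies on the same facets as $x$ and $x'\prec x$, then $x'$ lies under $\sigma$. So $x$ is determined by the set of facets containing it.
\end{proof}

The family of integer programs used in \cite{JLR} minimizes $x\in L$ in the order $\prec$ subject to $x_1\leq b_1,\dots,x_d\leq b_d$. A \emph{test set} is a set of lattice vectors $h\prec0$ such that every feasible non-optimal point stays feasible after adding one of them. Put $h^+=(\max(h_1,0),\dots,\max(h_d,0))$. A minimal test set $T(a)$ contains one vector for each coordinate-wise minimal element of $\{h^+\mid h\in L,\ h\prec0\}$.

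\begin{Lemma}\label{dominate}
Every maximal lattice free body is $K_{b(\sigma)}$ for a primitive set $\sigma$. Moreover $M(a)+|T(a)|+\beta(a)\lesssim Z(a)$.
\end{Lemma}
\begin{proof}
Let $K_b$ be maximal lattice free. For $j=0,\dots,d$ in turn, let $x^j$ be the $\prec_j$-least $x\in L$ with $x\prec_ix^i$ for $i<j$ and $x_i<b_i$ for $i>j$. By induction $x^j_j=b_j$. Indeed, a lattice point in the relative interior of facet $j$ is a candidate, while a candidate with $x_j<b_j$ contradicts the choice of $x^{j-1}$, or lattice freeness if $j=0$. By the choice of $x^d$, these points form a primitive set.

Next let $m$ be a minimal element of $\{h^+\mid h\prec0\}$, and let $h\prec0$ be the $\prec$-least lattice vector with $h^+=m$. A point $x$ under $\{0,h\}$ would have $x\prec0$ and $x^+\leq m$, so $x^+=m$. For an index $j$ with $m_j>0$ we get $x_j=h_j$ and $x\prec_jh$. Hence $x\prec h$, a contradiction. So $\{0,h\}$ is a face, and $|T(a)|\leq n^2Z(a)$.

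Finally, fix $b$ and replace the coordinates of the points of $L\cap K_b$ by their ranks in the orders $\prec_j$. The faces with $b(\sigma)\leq b$ become the Scarf complex of a generic monomial ideal, which is acyclic if nonempty \cite[Theorem 3.2]{BPS}. By the criterion of Bayer and Sturmfels \cite[\S\S1, 3]{BS}, the semigroup ring has a free resolution with one generator for each translation class of faces. Thus $\beta(a)\leq2^nZ(a)$.
\end{proof}

\section{Counting primitive sets}\label{count}

The \emph{size} of a primitive set with $b=b(\sigma)$ is the power of two $t\geq1$ with $Nt/2<ab\leq Nt$. For each of its points $x$ we have $b-x\in[0,t]^n$. Let $Z_t(a)$ count the translation classes of primitive sets of size $t$. We give two bounds for this number. The first is related to Bj\"orner's relations between the face numbers \cite{Bj}.

\begin{Lemma}\label{half}
With $r=\lfloor(d-1)/2\rfloor$ and any real $s\geq1$,
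$$\sum_{t\leq s}Z_t(a)\lesssim|L\cap[-s,s]^n|^r.$$
\end{Lemma}
\begin{proof}
A face with more than $n/2$ elements has an element which is largest in only one order. Applying Lemma \ref{push}(b) repeatedly, we see that a primitive set is determined by a subset with $\lfloor n/2\rfloor=r+1$ elements and a sequence of indices. Translate one of these elements to $0$.
\end{proof}

For the second bound, let $L_k\subset\ZZ^d$ be the image of $L$ under deletion of the $k$-th coordinate. This map is injective on $L$, and $L_k$ has index $a_k$. Let $1\leq\delta\leq t$ be powers of two. A \emph{profile} consists of an index $k$ and numbers $U_j\in\{\delta,2\delta,4\delta,\dots,t\}$ for $j\neq k$. It defines the boxes
\begin{equation}\label{box}
B(D)=\prod_{j\neq k}[-U_j-D,\,U_j+D].
\end{equation}
Notice that $B(D)\subset B(D')\subset(D'/D)B(D)$ for $0<D\leq D'$. Let $\kappa_0$ be the largest power of two not exceeding $1/(12n^2)$.

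\begin{Definition}
The vector $a$ is \emph{$(t,\delta)$-crowded} if some profile satisfies
\begin{align}
L_k\cap\bigl(D\one+\kappa_0B(D)\bigr)&=\emptyset&&\text{for }\delta\leq D\leq\kappa_0t,\label{empty}\\
|L_k\cap B(D)|&>D/\delta&&\text{for }\delta\leq D\leq t.\label{growth}
\end{align}
\end{Definition}

\begin{Proposition}\label{cells}
If $\delta=1$, or if $a$ is not $(t,\delta)$-crowded, then
$$Z_t(a)\lesssim\bigl(\log(2t/\delta)\bigr)^{n^2}N\delta^{-d}.$$
\end{Proposition}
\begin{proof}
Suppose that two primitive sets share the points $x^0,\dots,x^{i-1}$, where $0\leq i\leq d$, and have maxima $b$ and $b'$. Then
\begin{equation}\label{anti}
\text{it is impossible that }b_j<b'_j\text{ for all }j\geq i,
\end{equation}
since the point $x^d$ of the first set would lie under the second. The same holds for any numbering of the facets.

Partition $\RR^n$ into half-open cubes of side $D$. By \eqref{anti} with $i=0$, each line of cubes in the direction $\one$ has at most one cube containing the maximum of a primitive set. In $\RR^n/\RR\one$ these lines have density $D^{-d}$, and the image of $L$ has density $1/\sum a_j$, when the image of $\ZZ^n$ has density one. Hence a translation invariant family of primitive sets with at most $W$ members per cube has
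\begin{equation}\label{density}
\lesssim WND^{-d}
\end{equation}
translation classes. Taking $D=1$ and using Lemma \ref{push}(c) settles the case $\delta=1$.

Now suppose that $a$ is not crowded. Let $x$ be a point of a primitive set of size $t$, and put $u=b-x$. We give $x$ the following profile: $k$ maximizes $a_ku_k$, and $U_j$ is the least power of two with $U_j\geq\max(u_j,\delta)$. Then $a_ku_k>Nt/(2n)$.

This profile satisfies \eqref{empty}. To see this, suppose that $h\in L$ projects into $D\one+\kappa_0B(D)$. For $j\neq k$ we have
$$-u_j<D-\kappa_0(2u_j+3D)\leq h_j\leq3\kappa_0t.$$
Therefore $-a_kh_k=\sum_{j\neq k}a_jh_j\leq6d\kappa_0Nt<a_ku_k$. So $x-h<b$ in every coordinate, which is impossible.

Consequently \eqref{growth} fails for this profile. Fix the profiles of all $n$ points, in one of $\lesssim(\log(2t/\delta))^{n^2}$ ways. For the profile of $x^i$ choose $D_i\in[\delta,t]$ with $|L_k\cap B(D_i)|\leq D_i/\delta$. If every $b_j$ is confined to an interval of length $D_i$, then the difference of two candidates for $x^i$ projects into $B(D_i)$. So there are at most $D_i/\delta$ candidates.

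Number the facets so that $D_0\geq\dots\geq D_d$. We count the primitive sets with these profiles and with $b$ in a given cube of side $D_0$. There are at most $D_0/\delta$ choices for $x^0$. Suppose that $1\leq i\leq d-1$, that $x^0,\dots,x^{i-1}$ have been chosen, and that $(b_i,\dots,b_d)$ is confined to a cube of side $D_{i-1}$. Then $b_0,\dots,b_{i-1}$ are known exactly. Cover the cube by a grid of side $D_i$. By \eqref{anti} each diagonal of the grid has at most one occupied cell, so there are $\lesssim(D_{i-1}/D_i)^{d-i}$ occupied cells. Choose one, and then choose $x^i$ in at most $D_i/\delta$ ways. The last point $x^d$ is determined by Lemma \ref{push}(b). Altogether
$$W\lesssim\prod_{i=0}^{d-1}\frac{D_i}\delta\ \prod_{i=1}^{d-1}\Bigl(\frac{D_{i-1}}{D_i}\Bigr)^{d-i}=\Bigl(\frac{D_0}\delta\Bigr)^d.$$
Now apply \eqref{density} with $D=D_0$.
\end{proof}

\section{Crowded lattices are rare}\label{random}

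Conditions \eqref{empty} and \eqref{growth} ask for many lattice points in a box and none in a nearby box of the same shape. We first estimate the probability of this for random lattices, and then pass to the lattices $L_k$.

\subsection{Real lattices}

The next lemma is stated in a form which is preserved by slicing. Let $B(D)\subset\RR^d$ be as in \eqref{box}, with arbitrary $U_j\geq0$. For a subspace $E$ put $B_E(D)=B(D)\cap E$.

\begin{Lemma}\label{slice}
Let $0<\kappa\leq1$, $0<\delta\leq D_0\leq R$ and $y=R/\delta$. Let $\dim E=e\geq1$ and $p\in\kappa^{-1}B_E(R)$. Let $\Gamma$ be a random lattice of covolume $v$ in $E$, and put $w=\vol B_E(R)/v$. The probability that
\begin{enumerate}[(a)]
\item $\Gamma$ misses $(D/R)p+\kappa B_E(D)$ for all $D\in[D_0,R]$,
\item $|\Gamma\cap B_E(D)|\geq\kappa D/\delta$ for all $D\in[D_0,R]$, and
\item $\Gamma$ has a nonzero vector in $\frac{\delta}{\kappa D_0}B_E(D_0)$
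\end{enumerate}
is
$$\lesssim(\log2y)^{e-1}\,y^{-(e-1)}\min(1,w/y).$$
The constant depends only on $e$ and $\kappa$.
\end{Lemma}
\begin{proof}
We use induction on $e$, for all $\kappa$ at once. Let $K$ be a large constant, to be chosen below. If $y\leq K$, then (c) and \eqref{siegel} give the bound $\lesssim\min(1,w)$, which suffices. If $y>K$ and $e=1$, then (b) forces $w\geq\kappa y-1\gtrsim y$, and the bound is trivial. So let $y>K$ and $e\geq2$. Put
$$D_1=\max(D_0,K\delta),\qquad\xi=\min(1,w/y)^{1/(e-1)},$$
and write $\|c\|_D$ for the maximum of $c\in E^*$ on $B_E(D)$.

\emph{Choice of a hyperplane.} Suppose that (a)--(c) hold, and let $\lambda_i$ be the successive minima of $B_E(R)$. Then $\lambda_1\lesssim1$ by (c), and $\lambda_e\gtrsim1$ by (a). By (b) and \eqref{minima},
$$y/w\lesssim\prod_i\max(1,\lambda_i)\lesssim\lambda_e^{e-1}.$$
Transference gives a primitive $c\in\Gamma^*$ with
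\begin{equation}\label{flat}
\|c\|_R\leq C\xi,
\end{equation}
where $C$ does not depend on $K$. Put $E'=\ker c$ and $\Gamma'=\Gamma\cap E'$.

For $D\leq R$, the function $c$ takes at most $2C+1$ values on $\Gamma\cap B_E(D)$. Taking differences within a largest fibre and using \eqref{minima}, we get
\begin{equation}\label{inheritb}
|\Gamma'\cap B_{E'}(D)|\gtrsim D/\delta\qquad(D_1\leq D\leq R).
\end{equation}
Also $\Gamma$ has a nonzero vector $h\in\lambda B_E(D_1)$ with $\lambda$ small. If $D_1=D_0$, then (c) gives $\lambda=\delta/(\kappa D_0)\leq1/(\kappa K)$. Otherwise (b) and \eqref{minima} give $\lambda=C'K^{-1/e}$, with $C'$ independent of $K$. Fix $K$ so that $C\lambda<1$ in both cases. The integer $c(h)$ then vanishes, so
\begin{equation}\label{inheritc}
0\neq h\in\Gamma'\cap\lambda B_{E'}(D_1),\qquad\lambda\lesssim\delta/D_1.
\end{equation}

\emph{The new scale.} Let $R'$ be the largest $D\in[D_1,R]$ for which $E'$ meets
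$$(D/R)p+\tfrac\kappa2B_E(D),$$
and let $p'$ be a point of the intersection for $D=R'$. If there is no such $D$, put $R'=D_1$. These choices depend only on $c$. We claim that \eqref{flat} implies
\begin{equation}\label{aligned}
\|c\|_{R'}\lesssim\xi R'/R.
\end{equation}
This is clear if $R'>R/2$. Otherwise $E'$ misses the body above for $D=2R'$, so $\frac\kappa2\|c\|_{2R'}\leq(2R'/R)|c(p)|\lesssim\xi R'/R$.

If $p'$ exists, then $p'\in(2/\kappa)B_{E'}(R')$, and for $D_1\leq D\leq R'$,
$$(D/R')p'+\tfrac\kappa2B_{E'}(D)\subset(D/R)p+\kappa B_E(D).$$
Together with \eqref{inheritb} and \eqref{inheritc}, this shows that $\Gamma'$ satisfies (a)--(c) for $D_1,R',p'$ and a smaller constant $\kappa'$. By induction, the random lattice $\Gamma_c$ in \eqref{unfold} has these properties with probability
\begin{equation}\label{conditional}
\lesssim(\log2y)^{e-2}\,w'\,(\delta/R')^{e-1},\qquad w'=\frac{\vol B_{E'}(R')}{v|c|}\asymp\frac{\vol B_E(R')}{v\|c\|_{R'}}.
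\end{equation}
If $p'$ does not exist, then \eqref{siegel} gives the same bound for the probability of \eqref{inheritc}.

\emph{Integration.} Insert \eqref{conditional} in \eqref{unfold}, and split the $c$ satisfying \eqref{flat} into $\lesssim\log2y$ classes with $\rho\leq R'<2\rho$. By \eqref{aligned}, one class contributes at most a constant times $(\log2y)^{e-2}$ times
$$
\Bigl(\frac\delta\rho\Bigr)^{e-1}\vol B_E(\rho)\int_{\|c\|_\rho\lesssim\xi\rho/R}\frac{dc}{\|c\|_\rho}
\ \lesssim\ \Bigl(\frac\delta\rho\Bigr)^{e-1}\Bigl(\frac{\xi\rho}R\Bigr)^{e-1}=\Bigl(\frac\xi y\Bigr)^{e-1}.
$$
Here we used $e\geq2$ and $\vol(B)\vol(B^\circ)\lesssim1$. Summing over the classes completes the induction.
\end{proof}

\subsection{Integral lattices}

From now on $a$ is uniformly distributed in $\cA_N$. We need estimates that hold uniformly in $N$. They come from spreading each integral lattice over a family of nearby real lattices.

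\begin{Lemma}\label{transfer}
Let $0<\theta\leq1/(4d)$, and let $F\supset[-1,1]^d$ be a symmetric convex body. Let $\mathcal S$ be a set of sublattices $\Gamma\subset\ZZ^d$ with $\Gamma\cap\theta F=\{0\}$. Let $\Omega$ be a measurable set of lattices containing $(I+X)\Gamma$ whenever $\Gamma\in\mathcal S$ and the matrix $X$ satisfies $XF\subset[-\theta,\theta]^d$. Then
$$\PP(L_k\in\mathcal S)\lesssim\sup_{N/2\leq v\leq4N}\PP_v(\Omega),$$
where $\PP_v$ refers to a random lattice of covolume $v$. The constant depends only on $d$ and $\theta$.
\end{Lemma}
\begin{proof}
We may assume that all members of $\mathcal S$ have index in $[N,2N]$. The lattice $L_k$ determines $a_k$, and it determines the other $a_j$ modulo $a_k$ up to a common unit. So it arises from $\lesssim N$ vectors $a$. As $|\cA_N|\asymp N^{d+1}$, we get $\PP(L_k\in\mathcal S)\lesssim N^{-d}|\mathcal S|$.

Lebesgue measure on bases, taken modulo $\mathrm{GL}_d(\ZZ)$, gives a measure $\mu$ on lattices. It is a constant multiple of $v^{d-1}dv\,d\PP_v$. The matrices $X$ have operator norm at most $\theta$ with respect to $F$, so $1/2\leq\det(I+X)\leq2$. We may thus restrict $\Omega$ to covolumes in $[N/2,4N]$, and it suffices to show $|\mathcal S|\lesssim\mu(\Omega)$.

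Let the columns of $A$ be a basis of a member of $\mathcal S$. The matrices $(I+X)A$ arise from $A$ by adding to each row an arbitrary vector of $P_A=\theta(A^{-1}F)^\circ$. Let $f(A,\cdot)$ be the uniform probability density on this set of matrices, with value $\vol(P_A)^{-d}$. Since $\theta A^{-1}F$ has no nonzero integral point, transference and \eqref{minima} give $|\ZZ^d\cap P_A|\lesssim\vol P_A$.

If $f(A,A')>0$, then $\frac12P_{A'}\subset P_A\subset2P_{A'}$. So for fixed $A'$ all the relevant bodies $P_A$ are comparable, and each row of $A$ has $\lesssim\vol P_{A'}$ possible values. Hence $\sum_Af(A,A')\lesssim1$. The function $f$ is invariant under simultaneous change of basis. Therefore
$$|\mathcal S|=\sum_{A\bmod\mathrm{GL}_d(\ZZ)}\int f(A,A')\,dA'=\int_\Omega\sum_Af(A,A')\,d\mu\lesssim\mu(\Omega).\qedhere$$
\end{proof}

\begin{Proposition}\label{rare}
With $y=t/\delta$, the probability that $a$ is $(t,\delta)$-crowded is
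$$\lesssim(\log2y)^{2d}\,y^{-(d-1)}.$$
\end{Proposition}
\begin{proof}
We may assume that $R=\kappa_0t\geq\delta$. Fix a profile, and let $\Gamma=L_k$ satisfy \eqref{empty} and \eqref{growth}. Let $D_0$ be the largest power of two in $[\delta,R]$ for which $(\delta/D_0)B(D_0)$ contains a nonzero vector of $\Gamma$. It exists by \eqref{growth} with $D=\delta$. Fix $D_0$ as well. In all we have made one of $\lesssim(\log2y)^{d+1}$ choices.

We apply Lemma \ref{transfer} with $F=B(D_0)/D_0$ and $\theta=\kappa_0/8$. If $D_0<R$, then $\Gamma\cap\theta F=\{0\}$ by the maximality of $D_0$, since $\delta\geq1$. If $D_0=R$, the same holds because $\theta F\subset(-1,1)^d$.

Let $XF\subset[-\theta,\theta]^d$ and $g=I+X$. For $D\geq D_0$ we have $B(D)\subset DF$, and so $XB(D)\subset\theta B(D)$. Hence $g\Gamma$ satisfies (b) and (c) of Lemma \ref{slice}, with $E=\RR^d$ and a constant $\kappa$. If $gz\in D\one+\frac{\kappa_0}2B(D)$, then $z\in4B(D)$ and $gz-z\in\frac{\kappa_0}2B(D)$. So \eqref{empty} gives (a) with $p=R\one$. Lemma \ref{slice} now bounds $\PP_v(\Omega)$ by a constant times $(\log2y)^{d-1}y^{-(d-1)}$, for every $v$.
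\end{proof}

\section{The average number of maximal lattice free bodies}

\begin{Theorem}\label{main}
For every $d\geq2$ there are $q>1$ and $C$ such that, for all $N$, the average of $Z(a)^q$ over $\cA_N$ is at most $C$. The same holds for $M(a)$, $|T(a)|$ and $\beta(a)$.
\end{Theorem}
\begin{proof}
By Lemma \ref{dominate} it suffices to treat $Z$. Write $\|\cdot\|_q$ for the $L^q$-norm on $\cA_N$. Put $r=\lfloor(d-1)/2\rfloor$ and $p=d-\frac12$, so that $r/p<\frac12$. Choose first a small $\eta>0$ and then $q>1$ such that
\begin{equation}\label{exponents}
(1-\eta)\Bigl(\frac1q-\frac rp\Bigr)>\frac12,\qquad(1-\eta)\Bigl(d-\frac{d-1}q\Bigr)<1.
\end{equation}
Let $\alpha=|L_0\cap[-N^{1/d},N^{1/d}]^d|$. Lemma \ref{transfer} with $F=[-1,1]^d$ bounds the tail of $\alpha$ by the corresponding tail for a random lattice, up to constants. Hence $\|\alpha\|_p\lesssim1$. By Lemma \ref{half}, the sizes $t<N^{1/d}$ contribute $\lesssim\|\alpha^r\|_q\lesssim1$ to $\|Z\|_q$.

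Now fix a power of two $t$ with $V=t^d/N\geq1$. We show that $\|Z_t\|_q\lesssim V^{-c}$ for a constant $c>0$. Summing over $t$ then proves the theorem. Below, $\ell$ stands for a fixed power of $\log2V$, which may change from line to line.

Let $\delta_1$ be the least power of two with $\delta_1\geq\max(1,tV^{-(1-\eta)})$. Call a power of two $\delta\in[\delta_1,t]$ \emph{good} if $\delta=1$ or $a$ is not $(t,\delta)$-crowded.

Suppose that $\delta$ is the largest good value, and put $y=t/\delta\leq V^{1-\eta}$. Either $y=1$ or $a$ is $(t,2\delta)$-crowded. By Proposition \ref{rare} this event has probability $\lesssim\ell y^{-(d-1)}$. On it, Proposition \ref{cells} gives $Z_t\lesssim\ell N\delta^{-d}=\ell y^d/V$. So the vectors with a good value contribute
$$\lesssim\frac\ell V\sum_{y\leq V^{1-\eta}}y^{d-(d-1)/q}$$
to $\|Z_t\|_q$, where $y$ runs over powers of two. This is $\lesssim V^{-c}$ by the second inequality in \eqref{exponents}.

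If there is no good value, then $\delta_1>1$ and $a$ is $(t,\delta_1)$-crowded. Here $t/\delta_1\asymp V^{1-\eta}$, so this event has probability $\lesssim\ell V^{-(1-\eta)(d-1)}$. Lemma \ref{half} and \eqref{minima} give $Z_t\lesssim(V\alpha)^r$. By H\"older's inequality the contribution to $\|Z_t\|_q$ is
$$\lesssim\ell\,V^{r-(1-\eta)(d-1)(1/q-r/p)}.$$
This is $\lesssim V^{-c}$ by the first inequality in \eqref{exponents}, since $r\leq(d-1)/2$.
\end{proof}

The averages can be identified in the limit. Let $H=\{x\in\RR^n\mid\sum x_j=0\}$. The definitions of $M$, $T$ and $Z$ apply equally to a lattice $\Lambda$ in $H$.

\begin{Theorem}\label{limit}
As $N\to\infty$, the averages of $M(a)$ and $|T(a)|$ over $\cA_N$ converge to the expectations of $M(\Lambda)$ and $|T(\Lambda)|$ for a random lattice $\Lambda$ in $H$. Both expectations are finite.
\end{Theorem}
\begin{proof}
Let $\Lambda_a$ be the lattice $\{(a_0x_0,\dots,a_dx_d)\mid x\in L\}\subset H$, rescaled to covolume one. It has the same $M$ and $|T|$ as $L$. By Marklof's theorem \cite{Marklof}, in the form of \cite[Theorem 3]{MS}, the lattice $a_k^{-1/d}L_k$ converges in distribution to a random lattice when $a/N$ is restricted to any fixed box on which $a_k$ is the largest coordinate. Subdividing into small boxes, and using invariance under diagonal matrices, we see that $\Lambda_a$ converges in distribution to $\Lambda$.

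Almost surely no nonzero vector of $\Lambda$ has a zero coordinate. In a neighborhood of such a lattice, the lattice free simplices have bounded diameter. There $M$ and $|T|$ are determined by the signs of the coordinates of finitely many lattice vectors, so they are locally constant. Hence $M(a)$ and $|T(a)|$ converge in distribution. By Theorem \ref{main} they are uniformly integrable, so their means converge as well.
\end{proof}

\begin{Example}\label{heavy}
For $n=4$ the average of $M(a)^2$ tends to infinity. Fix a small $\gamma>0$ and let $\rho$ be large. Consider primitive rank two sublattices of $\Lambda$ with a basis $h,v$ such that $\rho^2h$ is within $1/10$ of $(1,-1,1,-1)$ and $v/(\gamma\rho)$ is within $1/10$ of $(1,1,-1,-1)$. By Siegel's formula for primitive pairs, the expected number of such pairs is $\asymp\rho^{-3}$. The other lattice planes parallel to $h$ and $v$ are at distance $\gtrsim\rho/\gamma$. So one lattice contains $\lesssim\rho^3$ such pairs, and a pair exists with probability $\gtrsim\rho^{-6}$.

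For integers $|m|\leq\gamma\rho^3/4$, the vector $w=v+mh$ has signs $(+,+,-,-)$. A point under $\{0,w\}$ has length $\lesssim\gamma\rho$, so it equals $iw+jh$ for integers $i,j$. If $i\geq1$ we need $jh_0<0$ and $jh_1<0$. If $i\leq0$ we need $jh_2<0$ and $jh_3<0$. Both are impossible, so $\{0,w\}$ is a face. Since $M(\Lambda)=Z(\Lambda)$ almost surely, it follows that $\PP(M(\Lambda)\geq x)\gtrsim x^{-2}$. Thus $\EE M(\Lambda)^2=\infty$.
\end{Example}

\section{Computing the Frobenius number}

We finally combine Theorem \ref{main} with Scarf's replacement step \cite{Scarf} and the rounding method of Frank and Tardos \cite{FT}.

\begin{Theorem}\label{alg}
For fixed $n$ there is a deterministic algorithm which, given $a\in\cA_N$, lists the maximal lattice free bodies up to translation and computes $g(a)$. Its number of bit operations, averaged over $\cA_N$, is $(\log N)^{1+o(1)}$.
\end{Theorem}
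\begin{proof}
Put $s=\log N$. Compute a basis of $L$ by the fast extended Euclidean algorithm, and reduce it. In fixed dimension this takes $s^{1+o(1)}$ bit operations \cite{ER,NSV}. Let $\lambda_1$ and $\lambda_d$ be the extreme Euclidean minima of $L$. A lattice free $K_b$ has diameter $\lesssim\lambda_d$. So the difference of two lattice points in it has coordinates bounded by some $Q\asymp\lambda_d/\lambda_1$ in the reduced basis. We take $Q\geq2$. By \eqref{minima} we have $Q\lesssim\alpha^d$, with $\alpha$ as in the proof of Theorem \ref{main}. Hence all moments of $\log Q$ are bounded.

Next we shorten the numbers. Let $w\in\ZZ^d$ be a row of the basis matrix. Simultaneous Diophantine approximation, applied to $O(\log Q)$ digits of $w/\|w\|_\infty$, gives an integer $1\leq m\leq Q^{O(1)}$ and $\tilde w\in\ZZ^d$ such that
$$w'=mw-\|w\|_\infty\tilde w\quad\text{satisfies}\quad\|w'\|_\infty<\|w\|_\infty/(2dQ).$$
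For integral $z$ with $\|z\|_\infty\leq2Q$, the sign of $wz$ is that of $\tilde wz$ if the latter is nonzero, and otherwise that of $w'z$. The support of $w'$ is smaller than that of $w$, so repeating with $w'$ ends after at most $d$ rounds. This costs $s^{1+o(1)}(\log Q)^{O(1)}$. Afterwards, every comparison of coordinates of two lattice points in the box $[-Q,Q]^d$ is expressed by $O(1)$ linear forms with $O(\log Q)$ bits.

If $\sigma\ni0$ is a face, the point $\pi_j(\sigma)$ in Lemma \ref{push}(a) lies in this box. It can now be found in time $(\log Q)^{O(1)}$ by Lenstra's algorithm \cite{Lenstra}. Starting from $\{0\}$ we obtain one primitive set. By Lemma \ref{push}, every face with $d$ elements lies in exactly two primitive sets, and we can compute both.

These replacement steps connect all primitive sets. Indeed, for small transcendental $\epsilon>0$ the linear forms $x_j+\sum_i\epsilon^{i+1}x_i$ vanish at no nonzero lattice vector, and they induce the orders $\prec_j$ on an arbitrarily large ball. So our faces form the complex of maximal lattice free simplices of a generic matrix. By B\'ar\'any, Howe and Scarf \cite{BHS} this complex is homeomorphic to $\RR^d$. A graph search modulo translation therefore visits all $Z(a)\leq Q^{O(1)}$ primitive sets in time $Z(a)(\log Q)^{O(1)}$.

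For each primitive set, $n$ further integer programs with short data decide whether every facet has a lattice point in its relative interior. Compute $b$ and $ab$ for those that pass this test, and discard repeated values of $ab$. By Lemma \ref{dominate}, what remains is the list of maximal lattice free bodies, and $g(a)=\max ab-\sum a_j$. The total cost is
$$Z(a)(\log Q)^{O(1)}s^{1+o(1)}.$$
Its average is $s^{1+o(1)}$ by Theorem \ref{main} and H\"older's inequality.
\end{proof}

\end{document}
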